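Claude

*Autonomous unpublished manuscript*

Classification: Statistics

# Nonparametric Regression to the Mean without Small Errors: Limit Distribution and Optimal Rate

## ABSTRACT

An unobserved $p$-vector is measured $m\ge2$ times with independent, identically distributed, centered additive errors, and is to be predicted from the average measurement. With both distributions unknown, Müller, Abramson and Azari gave an asymptotically normal estimate of the best predictor, provided the errors shrink quickly as the sample grows. We remove this restriction. Suppose that the unobserved vector has finite variance and a density of Fourier smoothness $s>1$, and that the averaged error has $L^q$ norm at most a known $\sigma\le1$, for an integer $q\ge4$ exceeding $1+2s/p$. At a point where the density of the average is bounded below, the minimax root mean squared error from $n$ subjects has exact order
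$$\min\{\sigma n^{-s/(2s+p)},\ \sigma^2n^{-(s-1)/(2s+p)}\},$$
uniformly in $\sigma$ and $m$. An explicit estimate attains this rate. When undersmoothed, it admits a normal approximation at every error size. Under a nondegeneracy condition, adding a small mean-zero term makes its studentized version asymptotically standard normal. The errors may be skewed or discrete, and their characteristic function may vanish on open sets.

## Introduction

Regression to the mean was described by Galton (1). For Gaussian errors, the best predictor of a true value moves the observation along the gradient of its log density (2, 3). Analogous formulas exist for other known error distributions (4, 5), and minimax theory for linear functionals under known errors is developed in (6).

Müller, Abramson and Azari (7) treated unknown error distributions. They showed that the Gaussian formula is approximately valid for small errors and implemented it with local sample means. Their main result, Theorem 4.1, gives asymptotic normality when the error size $\sigma$ and the bandwidth $\gamma$ satisfy
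$$\sigma/\gamma\to0\qquad\text{and}\qquad(n\gamma^{p+2})^{1/2}\sigma\to0.\tag{1}$$
The second condition suppresses a bias caused by skewness. At their optimal bandwidth $\gamma\asymp n^{-1/(p+6)}$, with a fixed error distribution, it requires $m\gg n^{4/(p+6)}$ measurements per subject.

Later work has taken three main routes.

* One keeps a small-error or normal approximation (8–10). Chen, Deb and Ignatiadis (10) bound the squared regret of Gaussian empirical Bayes methods by $1/n+1/m$, up to logarithms. This bound does not vanish for fixed $m$.
* Another regresses one measurement on the others (11, 12). It applies to models more general than ours, but learns a predictor based on $m-1$ measurements.
* A third recovers the underlying distribution by deconvolution (13–15), usually assuming that characteristic functions have no zeros. Identification with zeros is studied in (16). Estimation with arbitrary zeros is achieved in (17), for light-tailed signals and at logarithmic rates.

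We keep the target of (7), the conditional mean given the average of all $m$ measurements. Under moment conditions and global smoothness of the underlying density, we obtain a normal approximation with neither condition of Eq. 1 (Theorem 1). We also find the minimax rate jointly in $n$, $\sigma$ and $m$, with no logarithmic loss (Theorems 1 and 2). For a bounded density that is smooth only near the point of interest, four error moments and the first condition of Eq. 1 give an explicit centered normal limit (Theorem 3). The main device is a way of using differences between measurements to avoid division by small values of the error characteristic function.

## The Prediction Problem with Repeated Measurements

For notational convenience there are $2n$ subjects. We observe
$$\tilde X_{ij}=X_i+\delta_{ij}\in\mathbb R^p,\qquad 1\le i\le 2n,\quad 1\le j\le m,\quad m\ge2.$$
The $X_i$ are i.i.d. with density $f_X$ and characteristic function $\varphi_X$. The $\delta_{ij}$ are i.i.d., have mean zero and are independent of the $X_i$. Averaging over $j$ gives $\tilde X_i=X_i+\delta_i$. We drop the index $i$ for a generic subject. For a given point $x_0$, the target is
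$$\theta=E(X\mid\tilde X=x_0)=x_0-\frac gf,\qquad f=Ef_X(x_0-\delta),\quad g=E\{\delta f_X(x_0-\delta)\}.\tag{2}$$

Put $k=\lfloor m/2\rfloor$ and $c_m=m/k\in[2,3]$. Write $\delta=U_1+U_2+U_3$, where $U_1$ is the sum of the first $k$ errors divided by $m$, $U_2$ is formed likewise from the next $k$, and $U_3$ is the remainder. The contrast
$$Z_i=\frac1m\sum_{j=1}^k(\tilde X_{ij}-\tilde X_{i,k+j})$$
is observable, and $Z=U_1-U_2$. Exchanging $U_1$ and $U_2$ shows that $(\tilde X,Z)$ and $(\tilde X,-Z)$ have the same distribution.

Let $\varphi$ be the characteristic function of $U_1$, and let $\chi(t)=\varphi_X(t)Ee^{\mathrm it\cdot U_3}$. Exchangeability of the errors gives $E(\delta e^{\mathrm it\cdot\tilde X})=c_mE(U_1e^{\mathrm it\cdot\tilde X})$. Hence, when $\varphi_X$ is integrable,
$$g=\frac{-\mathrm ic_m}{(2\pi)^p}\int e^{-\mathrm it\cdot x_0}\chi(t)\varphi(t)\nabla\varphi(t)\,dt.\tag{3}$$
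The following three functions can be estimated by sample moments:
$$E\{e^{\mathrm it\cdot\tilde X}\cos(u\cdot Z)\}=\chi(t)\varphi(t+u)\varphi(t-u),\tag{4}$$
$$\begin{aligned}A(t)&=|\varphi(t)|^2=E\cos(t\cdot Z),\\ D(t)&=\overline{\varphi(t)}\,\nabla\varphi(t)=\tfrac{\mathrm i}2\operatorname{cov}\{\tilde X,\cos(t\cdot Z)\}-\tfrac12E\{Z\sin(t\cdot Z)\}.\end{aligned}\tag{5}$$
For the last identity, insert $U_1=(U_1+U_2)/2+Z/2$ into $D(t)=\mathrm iE(U_1e^{\mathrm it\cdot Z})$ and use the symmetry in $Z$. Identities of this type are familiar from work on Kotlarski's lemma (13, 16).

## The Case of Arbitrary Error Size

We use the following assumptions.

**(A1)** $E|X-EX|^2\le M$ and $E|\delta|^q\le\sigma^q$, where $q\ge4$ is an integer and $0<\sigma\le1$.

**(A2)** $f\ge\kappa>0$, and for some $s>1$ with $q>1+2s/p$,
$$\int_{|t|\ge L}|\varphi_X(t)|\,dt\le M(1+L)^{-s}\qquad\text{for all }L\ge0.$$

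As in (7), $\sigma$ measures the error of the average. By the Cauchy–Schwarz inequality, the tail condition holds on Sobolev balls of order $s+p/2$. It implies that $f_X$ is bounded and Lipschitz. The errors need not have a density.

Let $\mathcal P(m,\sigma)$ be the class of models satisfying (A1) and (A2). The constants $p,s,q,M,\kappa$ are fixed, while $m$, $\sigma$ and the model may vary with $n$. The limit theorems also use one or both of the following conditions.

**(A3)** The bandwidth satisfies $\gamma\to0$ and $n\gamma^{p+2}\to\infty$.

**(A4)** For some $c_0>0$ and all large $n$, $E\{ZZ^\top f_X(x_0-\delta)\}\ge c_0\sigma^2I$.

Given (A1) and (A2), condition (A4) holds in any fixed model whose errors have a density. It also holds if $\sigma\to0$ and $V=\operatorname{cov}(\delta)\ge c\sigma^2I$, since the matrix then equals $2fV/c_m+O(\sigma^3)$.

## Local Polynomial Weights for Nonparametric Regression to the Mean

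Eq. 3 suggests looking for weights $b_t(Z)$ with
$$E\{b_t(Z)e^{\mathrm it\cdot(U_1+U_2)}\}\approx\varphi(t)\nabla\varphi(t).$$
The known-error formula (4, 5) corresponds to $b_t=\nabla\varphi(t)/\varphi(t)$, which can have poles. Eq. 4 allows division by $\varphi(t+u)\varphi(t-u)$ instead, with a shift $u$ of our choice.

For example, let $p=1$ and $m=2$, with errors $\pm\sigma$. Then $\varphi'/\varphi=-(\sigma/2)\tan(\sigma t/2)$. However, $\varphi(t+u)\varphi(t-u)=(\cos\sigma t+\cos\sigma u)/2$ has modulus at least $1/2$ for $u=0$ or $u=\pi/\sigma$. In general we choose the shift from a local polynomial fit to $\varphi$, which is needed only up to a complex factor.

Use subjects $n+1,\dots,2n$ as a pilot sample. Define $\hat A$ and $\hat D$ by replacing the expectations and the covariance in Eq. 5 with their pilot versions, with divisor $n$.

*Low frequencies.* For $\sigma|t|\le1$, set
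$$b_t(z)=\hat\ell(t)=\hat D(t)/\max\{\hat A(t),1/4\}.\tag{6}$$

*High frequencies.* Let $d=q-1$ and $\mathcal U=\{l/(3d):0\le l\le3d\}$. Fix $\beta$ with $s/d<\beta<p/2$, which is possible by (A2). For $1/\sigma<|t|\le1/\gamma$ and each coordinate vector $e_j$, put
$$r=(\gamma|t|)^\beta,\qquad t_u=t+(ru/\sigma)e_j.$$
Among complex polynomials of degree at most $d$ with coefficient vector of norm one, let $Q$ minimize
$$\sum_{u\in\mathcal U}\big|Q'(u)\hat A(t_u)-(r/\sigma)Q(u)\hat D_j(t_u)\big|^2.\tag{7}$$
Thus $Q$ is a least singular vector of a matrix of fixed size. Let $u_*\in\mathcal U$ maximize $|Q(u)Q(-u)|$, resolving all ties measurably. The $j$th coordinate of the weight is
$$b_{t,j}(z)=\frac\sigma r\,R\cos\Big(\frac{ru_*z_j}\sigma\Big),\qquad R=\frac{Q(0)Q'(0)}{Q(u_*)Q(-u_*)}.\tag{8}$$
Cross-multiplied criteria resembling Eq. 7 are used in blind channel identification (18), and in (17) to fit the characteristic function of the signal near the origin.

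*The estimate.* Let $w:\mathbb R^p\to[0,1]$ be smooth and even, equal to one for $|t|\le1/2$ and zero for $|t|\ge1$. It defines a flat-top kernel (19),
$$K(y)=(2\pi)^{-p}\int w(t)e^{\mathrm it\cdot y}dt,\qquad K_\gamma(y)=\gamma^{-p}K(y/\gamma).$$
Put $a=\min(1,\sigma/\gamma)$ and fix $\lambda\ge0$. For $1\le i\le n$, let $K_i=K_\gamma(\tilde X_i-x_0)$ and
$$H_i=\operatorname{Re}\Big\{\frac{-\mathrm ic_m}{(2\pi)^p}\int w(\gamma t)e^{\mathrm it\cdot(\tilde X_i-x_0)}b_t(Z_i)\,dt\Big\}+\lambda aZ_iK_i.\tag{9}$$
The last term has mean zero. Its only purpose is to keep the variance from degenerating, in the spirit of (20). Finally, set
$$\hat g=\frac1n\sum_{i=1}^nH_i,\qquad\hat f=\max\Big\{\frac\kappa2,\frac1n\sum_{i=1}^nK_i\Big\},\qquad\hat\theta=x_0-\frac{\hat g}{\hat f},\tag{10}$$
$$\hat G_i=\frac{H_i-(\hat g/\hat f)K_i}{\hat f},\qquad\hat\Sigma=\frac1{n^2}\sum_{i=1}^n\hat G_i\hat G_i^\top.$$
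The rates in the results are
$$\rho_n(\sigma)=\min\{\sigma n^{-s/(2s+p)},\ \sigma^2n^{-(s-1)/(2s+p)}\},\qquad v_n=\frac{\sigma\min(1,\sigma/\gamma)}{(n\gamma^p)^{1/2}}.$$

**Theorem 1.** *Assume (A1) and (A2).*

*(a) If $\gamma=n^{-1/(2s+p)}$, then, with $C$ independent of $n$, $m$ and $\sigma$,*
$$\sup_{\mathcal P(m,\sigma)}(E|\hat\theta-\theta|^2)^{1/2}\le C\rho_n(\sigma).$$

*(b) Take any sequence of models in $\mathcal P(m_n,\sigma_n)$, and assume (A3) and $n\gamma^{2s+p}\to0$. There are matrices $\Sigma_n=O_p(1)$, determined by the model and the pilot sample, such that $v_n^{-2}\hat\Sigma-\Sigma_n\to0$ in probability. Moreover, the bounded Lipschitz distance between $\mathcal N(0,\Sigma_n)$ and the conditional law of $(\hat\theta-\theta)/v_n$ given the pilot sample tends to zero in probability.*

*(c) If, in addition to the assumptions of (b), (A4) holds and $\lambda>0$, then*
$$\hat\Sigma^{-1/2}(\hat\theta-\theta)\to\mathcal N(0,I)\quad\text{in distribution.}$$

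Part (c) gives confidence ellipsoids with asymptotically exact coverage and diameter $O_p(v_n)$, even when $m=2$ and $\sigma$ is fixed. The bandwidth can be chosen so that $v_n/\rho_n(\sigma)$ diverges arbitrarily slowly. The next result shows that the rate in (a) cannot be improved.

**Theorem 2.** *Let $\kappa\le(2\pi)^{-p/2}e^{-1/2}$, and let $M$ exceed a constant depending on $p$ and $s$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, $m\ge2$ and $0<\sigma\le1$,*
$$\inf_{\tilde\theta}\sup_{\mathcal P(m,\sigma)}(E|\tilde\theta-\theta|^2)^{1/2}\ge c\rho_n(\sigma).$$
*This remains true if only errors with smooth, compactly supported densities are allowed, and if $\tilde\theta$ may use the error distribution and the $X_i$ themselves.*

The rate changes form at $\sigma=n^{-1/(2s+p)}$. Below this level it is $\sigma^2$ times the rate for a density gradient, and above it $\sigma$ times the rate for a density.

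When $\sigma\le\gamma$, only the weights of Eq. 6 occur. For $\sigma/\gamma\to0$, local smoothness suffices and the limiting covariance is explicit. Let $\hat V=c_m(2n)^{-1}\sum_{i=1}^nZ_iZ_i^\top$.

**Theorem 3.** *Let $f_X$ be fixed, bounded and three times continuously differentiable near $x_0$, with $f_X(x_0)\ge\kappa$. Assume (A1) with $q=4$, (A3), $n\gamma^{p+6}=O(1)$, and $V\ge c\sigma^2I$ for a fixed $c>0$. If $\sigma/\gamma\to0$ and $\lambda=0$, then*
$$(n\gamma^{p+2})^{1/2}\hat V^{-1}(\hat\theta-\theta)\to\mathcal N\Big(0,\ \frac1{f_X(x_0)}\int\nabla K\,\nabla K^\top\Big)\quad\text{in distribution.}$$

The normalization is that of Theorem 4.1 of (7), whose limit also involves three derivatives of $f_X$. We additionally require a bounded $f_X$ with finite variance and a fourth error moment. In return, the second condition of Eq. 1 and the asymptotic bias disappear. At $\gamma\asymp n^{-1/(p+6)}$, the admissible error size grows from $o(\gamma^2)$ to $o(\gamma)$.

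## Concluding Remarks

Under (A1) and (A2), two measurements per subject suffice to estimate the regression-to-the-mean function at the minimax rate available with a known error distribution. This is a worst-case statement over error distributions, and faster rates may hold for a particular smooth one.

The estimate takes $\sigma$, $s$, $q$ and $\kappa$ as inputs. An upper bound for the error size that is correct up to a constant factor gives the same rate. Data-driven choice of these inputs, unequal numbers of measurements and finite-sample performance are not studied here.

## Appendix: Proofs of Theorems 1–3

By translation, take $x_0=0$. Write $T=1/\gamma$ and $a_t=\min(1,\sigma|t|)$. Let $E_*$ denote expectation given the pilot sample, and $\|\cdot\|_l$ the unconditional $L^l$ norm. Constants implied by $\lesssim$ do not depend on $n$, $m$, $\sigma$ or $t$. In the proof of Theorem 1 they are uniform over $\mathcal P(m,\sigma)$.

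We begin with two lemmas and a result on the numerator $\hat g$. For a polynomial, $\|P\|$ is the Euclidean norm of its coefficients. The first lemma needs no lower bound on $\|P\|$, which is why zeros of $\varphi$ do no harm.

**Lemma A.1.** *Let $P$ be a complex polynomial of degree at most $d$, and let numbers $A_u,D_u$ satisfy*
$$\big|A_u-|P(u)|^2\big|+\big|D_u-P'(u)\overline{P(u)}\big|\le\eta,\qquad u\in\mathcal U.$$
*Let $Q$ minimize $\hat S(Q)=(\sum_u|Q'(u)A_u-Q(u)D_u|^2)^{1/2}$ over polynomials of degree at most $d$ and norm one. Define $u_*$ and $R$ as in Eq. 8. Then, with $C$ depending only on $d$,*
$$|R|\le C,\qquad|RP(u_*)P(-u_*)-P(0)P'(0)|\le C\eta.$$

*Proof.* For $\|Q\|=1$, the polynomial $Q(u)Q(-u)$ is nonzero and has degree at most $2d$, so it cannot vanish throughout $\mathcal U$. By compactness, its maximum modulus on $\mathcal U$ is bounded below. This bounds $R$.

The second claim is trivial for $P=0$. Otherwise put $P_0=P/\|P\|$ and
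$$S(P,Q)=\Big(\sum_{u\in\mathcal U}\big|\overline{P(u)}\{Q'(u)P(u)-Q(u)P'(u)\}\big|^2\Big)^{1/2}.$$
For real $u$, the expression inside the modulus is a polynomial of degree less than $3d$. It is linear in $Q$, and it vanishes on $\mathcal U$ exactly when $(Q/P)'=0$, that is, when $Q$ is a multiple of $P$. Compactness of the set of orthonormal pairs of polynomials therefore gives
$$S(P,Q)\ge c\|P\|^2\omega,\qquad\omega=(1-|\langle P_0,Q\rangle|^2)^{1/2}.$$
On polynomials of norm one, $\hat S$ and $S(P,\cdot)$ differ by at most $C\eta$. Since $\hat S(Q)\le\hat S(P_0)$ and $S(P,P_0)=0$, we obtain $\|P\|^2\omega\le C\eta$.

The quadratic form $B(P)=RP(u_*)P(-u_*)-P(0)P'(0)$ has bounded coefficients and vanishes on multiples of $Q$. The projection of $P_0$ onto these multiples has norm at most one and lies at distance $\omega$ from $P_0$. Thus $|B(P)|=\|P\|^2|B(P_0)|\le C\|P\|^2\omega\le C\eta$. ∎

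**Lemma A.2.** *Under (A1), for all $t$,*
$$|\nabla\varphi(t)|\le\sigma a_t,\quad\|\hat A(t)-A(t)\|_2\le n^{-1/2},\quad\|\hat D(t)-D(t)\|_2\lesssim n^{-1/2}(\sigma a_t+a_t^2).\tag{A.1}$$
*For $\sigma|t|\le1$ we have $A(t)\ge1/2$, and $\ell=D/A=\nabla\varphi/\varphi$ satisfies*
$$|\ell(t)|\lesssim\sigma a_t,\qquad\|\hat\ell(t)-\ell(t)\|_2\lesssim n^{-1/2}\sigma a_t(1+|t|).\tag{A.2}$$

*Proof.* Conditional Jensen's inequality gives $\|U_1\|_q\le\sigma$, so $\|Z\|_q\le2\sigma$. Also $E|Z|^2=2E|\delta|^2/c_m\le\sigma^2$. The first bound follows from $\nabla\varphi(t)=\mathrm iE(U_1e^{\mathrm it\cdot U_1})$ and $EU_1=0$. The second is immediate.

Let $Y$ be a function of $Z$, and put $W=(X-EX)+\delta$. With bars denoting pilot means, the error of the sample covariance of $\tilde X$ and $Y$ is $\{\overline{WY}-E(WY)\}-\bar W\bar Y$. Use independence for the terms involving $X$. For those involving $\delta$, use Hölder's inequality and $\|\bar\delta\|_4\lesssim\sigma n^{-1/2}$. The $L^2$ norm of the error is then at most
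$$Cn^{-1/2}(\|Y\|_2+\sigma\|Y\|_4).\tag{A.3}$$
For $Y=\cos(t\cdot Z)-1$, we have $\|Y\|_2\lesssim a_t^2$ and $\|Y\|_4\lesssim a_t$. Together with $\|Z\sin(t\cdot Z)\|_2\lesssim\sigma a_t$, this proves Eq. A.1.

For $\sigma|t|\le1$, we have $A(t)\ge1-|t|^2E|Z|^2/2\ge1/2$, and hence
$$|\hat\ell-\ell|\le4|\hat D-D|+4|\ell||\hat A-A|.$$
Eq. A.2 follows because $a_t^2\le\sigma a_t|t|$. ∎

**Theorem A.1.** *Under (A1) and (A2), for $1\le T\le n^{1/2}$,*
$$\|E_*\hat g-g\|_2\lesssim\sigma a(T^{-s}+n^{-1/2}T^\beta),\tag{A.4}$$
$$E|H_1|^2\lesssim\sigma^2a^2T^p,\qquad E_*|H_1|^4=O_p(\sigma^4a^4T^{3p}).\tag{A.5}$$

*Proof.* Summing (A2) over dyadic shells, and using $s>1$ and $\beta d>s$, gives
$$\int(1+|t|)|\varphi_X|\lesssim1,\qquad\int_{|t|>T/2}a_t|\varphi_X|\lesssim aT^{-s},\qquad\int_{|t|\le T}(|t|/T)^{\beta d}|\varphi_X|\lesssim T^{-s}.\tag{A.6}$$
Define the residual
$$\varepsilon(t)=E_*\{b_t(Z)e^{\mathrm it\cdot(U_1+U_2)}\}-\varphi(t)\nabla\varphi(t).$$
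Since $|\chi|\le|\varphi_X|$, Eqs. 3, 9 and A.1 and Minkowski's inequality yield
$$\|E_*\hat g-g\|_2\lesssim\sigma\int_{|t|>T/2}a_t|\varphi_X|+\int_{|t|\le T}\|\varepsilon(t)\|_2|\varphi_X|.$$
The first term is $O(\sigma aT^{-s})$. At low frequencies $\varepsilon=(\hat\ell-\ell)\varphi^2$, and by Eqs. A.2 and A.6 these frequencies contribute $O(\sigma an^{-1/2})$.

High frequencies occur only if $\sigma T>1$, in which case $a=1$. Fix such a frequency $t$ and a coordinate $j$. Let $F(u)=\varphi(t_u)$, and let $P$ be its Taylor polynomial of degree $d$ at zero. Since $|F^{(l)}|\le r^l\le1$ for $l\le q$,
$$|F-P|+|F'-P'|\lesssim r^q\quad\text{on }[-1,1].$$
Furthermore, $A(t_u)=|F(u)|^2$ and $(r/\sigma)D_j(t_u)=F'(u)\overline{F(u)}$. Lemma A.1 therefore applies to $A_u=\hat A(t_u)$ and $D_u=(r/\sigma)\hat D_j(t_u)$. Because $\mathcal U$ has fixed size, Eq. A.1 allows a random $\eta$ with
$$\|\eta\|_2\lesssim r^q+n^{-1/2}(1+r/\sigma).$$
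By Eq. 8,
$$\varepsilon_j(t)=(\sigma/r)\{RF(u_*)F(-u_*)-F(0)F'(0)\}.$$
Hence $|\varepsilon_j(t)|\lesssim(\sigma/r)(\eta+r^q)$. Using $1/r\le T^\beta$ and $1<\sigma|t|$, we find
$$\|\varepsilon(t)\|_2\lesssim\sigma r^d+n^{-1/2}(\sigma/r+1)\le\sigma(|t|/T)^{\beta d}+\sigma n^{-1/2}(T^\beta+|t|).$$
Integration against $|\varphi_X|$ and Eq. A.6 prove Eq. A.4.

Next put $J=\int_{|t|\le T}\sup_z|b_t(z)|^2dt$. At low frequencies, $\|\hat\ell(t)\|_2\lesssim\sigma a$ by Eq. A.2 and $T\le n^{1/2}$. At high frequencies, $|b_t(z)|\lesssim\sigma(T/|t|)^\beta$ by Lemma A.1. Since $2\beta<p$,
$$EJ\lesssim\sigma^2a^2T^p.$$
Write the first term of Eq. 9 as $H^\circ(\tilde X_i,Z_i)$. Given the errors, $\tilde X$ has a density bounded by $\sup f_X$. Plancherel's identity and the Cauchy–Schwarz inequality thus give
$$E_*|H^\circ(\tilde X,Z)|^2\lesssim J,\qquad\sup|H^\circ|^2\lesssim T^pJ.\tag{A.7}$$
In particular, $E_*|H^\circ|^4\lesssim T^pJ^2$. The same conditioning gives $E|Z_1K_1|^l\lesssim\sigma^lT^{(l-1)p}$ for $l=2,4$. This proves Eq. A.5. ∎

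**Proof of Theorem 1.** By (A2), $|EK_1-f|\lesssim T^{-s}$ and $E|K_1|^l\lesssim T^{(l-1)p}$ for $l=2,4$. Truncation at $\kappa/2$ cannot increase the distance to $f$, so
$$\|\hat f-f\|_2\lesssim T^{-s}+(T^p/n)^{1/2}.$$
Eqs. 3, A.1 and A.6 give $|g|\lesssim\sigma^2\le\sigma a$. Now
$$\hat\theta-\theta=-\{(\hat g-g)-(g/f)(\hat f-f)\}/\hat f,\tag{A.8}$$
so Theorem A.1 yields $\|\hat\theta-\theta\|_2\lesssim\sigma aT^{-s}+v_n$. Taking $T=n^{1/(2s+p)}$ proves (a).

For (b), condition (A3) ensures that $1\le T\le n^{1/2}$ eventually. Set
$$G_i=\{H_i-(g/f)K_i\}/f,\qquad\xi_i=G_i/(nv_n),\qquad\Sigma_n=nE_*(\xi_1\xi_1^\top).$$
With probability tending to one, the truncation in $\hat f$ is inactive, and then
$$(\hat\theta-\theta)/v_n=-(f/\hat f)\sum_{i=1}^n\xi_i.$$
Here $f/\hat f\to1$ in probability. Theorem A.1 and the bounds above give
$$nE_*\xi_1=O_p\{(n\gamma^{2s+p})^{1/2}+T^{\beta-p/2}\}=o_p(1),$$
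$$nE_*|\xi_1|^2=O_p(1),\qquad nE_*|\xi_1|^4=O_p(T^p/n)=o_p(1).$$
It follows that $nE_*|\xi_1|^3=o_p(1)$. The $\xi_i$ are conditionally i.i.d., so Lindeberg's replacement argument gives the stated normal approximation. This step needs no lower bound on $\Sigma_n$.

The fourth-moment bound also gives $\sum_i\xi_i\xi_i^\top-\Sigma_n=o_p(1)$. Moreover,
$$\hat G_i=(f/\hat f)G_i+(\hat\theta-\theta)K_i/\hat f.$$
The squared norms of the last terms, summed over $i$ and divided by $(nv_n)^2$, are $O_p(T^p/n)$. By the Cauchy–Schwarz inequality, $v_n^{-2}\hat\Sigma-\Sigma_n=o_p(1)$, which completes (b).

For (c), the term $\lambda aZ_1K_1/f$ of $G_1$ is odd in $Z_1$, and the remaining terms are even. Their cross moments vanish by symmetry. Therefore
$$\Sigma_n\ge\frac{\lambda^2E(Z_1Z_1^\top K_1^2)}{f^2\sigma^2T^p}=\frac{\lambda^2}{f^2\sigma^2}\int K^2(y)E\{ZZ^\top f_X(\gamma y-\delta)\}\,dy.$$
Since $f_X$ is Lipschitz, replacing $\gamma y$ by zero changes the integral by $O(\sigma^2\gamma)$. By (A4) and the boundedness of $f$, we have $\Sigma_n\ge cI$ for large $n$. Part (b) and Slutsky's theorem give (c). ∎

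**Proof of Theorem 2.** We compare two models with a common error distribution, following Le Cam's method (21). Let $h=n^{-1/(2s+p)}$, and take $n$ large enough that $h\le1/2$.

*The errors.* Let $B_{ij}$ be independent, equal to each of $\pm1$ with probability $1/(2m)$ and zero otherwise. The sum $S=\sum_jB_{1j}$ satisfies
$$P(S=1)\ge\tfrac12(1-1/m)^{m-1}\ge1/(2e),\qquad Ee^{|S|}\le e^{e-1}.$$
Thus $\|S\|_q\le C_q$ for all $m$. Put $\tau=\sigma/(C_q+1)$ and $\delta_{ij}=m\tau B_{ij}e_1+\zeta_{ij}$. The $\zeta_{ij}$ are i.i.d., independent of the $B_{ij}$, with a smooth symmetric density supported in the ball of radius $\min(\tau,h)/2$. Then $\delta$ is symmetric, $\|\delta\|_q\le\sigma$, and $|\delta-\tau Se_1|\le\min(\tau,h)/2$.

*The densities.* Let $f_0$ be the standard normal density, put $b=\max(\tau,h)\le1$, and define
$$\psi(y)=e^{-|y-be_1|^2/(2h^2)}-e^{-|y+be_1|^2/(2h^2)},\qquad f_1=f_0+c_1h^s\psi.$$
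The function $\psi$ is odd. Also $|\psi|\lesssim f_0$, because $|y|^2/2\le|y\mp be_1|^2+1$ and $h\le1/2$. For small fixed $c_1>0$, therefore, $f_1$ is a density bounded by $2f_0$.

The Fourier transform of $h^s\psi$ has modulus at most $Ch^{s+p}e^{-h^2|t|^2/2}$, whose integral against $(1+|t|)^s$ is bounded. By symmetry and Jensen's inequality, both models have
$$f=Ef_0(\delta)\in[(2\pi)^{-p/2}e^{-1/2},\,1].$$
Both thus belong to $\mathcal P(m,\sigma)$ when $M$ is large enough.

Their chi-squared divergence satisfies
$$\int(f_1-f_0)^2/f_0\lesssim c_1^2h^{2s}\int|\psi|\lesssim c_1^2/n.$$
For small $c_1$, the two joint laws of all the $X_i$ and $\delta_{ij}$ are consequently within total variation distance $1/2$.

*The separation.* Under $f_0$, $\theta=0$. Under $f_1$,
$$\theta\cdot e_1=c_1h^sE\{(\delta\cdot e_1)\psi(\delta)\}/f.$$
We have $y_1\psi(y)\ge0$ for all $y$. On the event $S=1$, the point $y=\delta$ satisfies $y_1\ge\tau/2$ and $|y-be_1|\le3h/2$. Hence
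$$\psi(y)=e^{-|y-be_1|^2/(2h^2)}(1-e^{-2by_1/h^2})\ge e^{-9/8}(1-e^{-\tau/h}).$$
The two values of $\theta$ therefore differ by at least a constant times $h^s\sigma\min(1,\sigma/h)=\rho_n(\sigma)$. Under one of the two models, any estimate errs by at least half this difference with probability at least $1/4$. ∎

**Proof of Theorem 3.** For large $n$ we have $\sigma T\le1$, so only low frequencies occur and $v_n=\sigma^2(T^{p+2}/n)^{1/2}$. The bandwidth condition gives $\sigma^2\gamma^2=O(v_n)$. Using a smooth cutoff, write $f_X=f_{\rm in}+f_{\rm out}$. Here $f_{\rm in}$ is $C^3$ with compact support, and $f_{\rm out}$ is bounded, integrable and zero near the origin.

*Smoothing bias.* The kernel $K$ is a Schwartz function with integral one, and all its moments of positive order vanish. Hence $\Delta=K_\gamma*f_X-f_X$ is uniformly bounded. Taylor expansion of $f_{\rm in}$ and the rapid decay of $K$ show that $\Delta=o(\gamma^3)$ and $\nabla\Delta=o(\gamma^2)$, uniformly on a fixed ball of radius $c_2$ about zero.

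Let $g_\gamma$ be the mean of $\hat g$ when $\hat\ell$ is replaced by $\ell$. Then $g_\gamma=E\{\delta(K_\gamma*f_X)(-\delta)\}$. Since $E\delta=0$ and $E\{|\delta|1(|\delta|>c_2)\}\lesssim\sigma^4$,
$$g_\gamma-g=E[\delta\{\Delta(-\delta)-\Delta(0)\}]=o(\sigma^2\gamma^2)+O(\sigma^4)=o(v_n).$$
Splitting at $|\delta|=c_2$ in the same way gives $g=O(\sigma^2)$, $f\to f_X(0)$, and
$$\hat f-f=O_p\{\gamma^3+\sigma^4+(T^p/n)^{1/2}\}.$$
Thus $g(\hat f-f)=o_p(v_n)$.

*Effect of the pilot sample.* Let $\Omega$ be the event that the pilot mean of $|Z|^2$ is at most $\sigma\gamma$. Markov's inequality gives $P(\Omega^c)\le\sigma T\to0$. On $\Omega$, we have $\hat A\ge1/2$ and $|\nabla\hat A|\le\sigma\le\gamma$ throughout $|t|\le T$. There $\hat\ell-\ell=N/\hat A$, where
$$N=\hat D-D-\ell(\hat A-A).$$
Eq. A.3, applied to the coordinates of $Z\sin(t\cdot Z)$, and $\|Z\|_4\le2\sigma$ give $\|\nabla(\hat D-D)\|_2\lesssim n^{-1/2}\sigma^2(1+|t|)$. Also $\|\nabla(\hat A-A)\|_2\le\sigma n^{-1/2}$, $|\ell|\lesssim\sigma$ and $|\nabla\ell|\lesssim\sigma^2$. Together with Lemma A.2, these bounds yield
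$$\|N(t)\|_2\lesssim n^{-1/2}\sigma^2T|t|,\qquad\|\nabla N(t)\|_2\lesssim n^{-1/2}\sigma^2T,\qquad|t|\le T.\tag{A.9}$$
Put $\Psi(t)=1_\Omega\,w(\gamma t)(\hat\ell-\ell)(t)Ee^{\mathrm it\cdot\delta}$. On $\Omega$ and for $|t|\le T$, the factors $w(\gamma t)$, $1/\hat A(t)$ and $Ee^{\mathrm it\cdot\delta}$ are bounded and have gradients of order $\gamma$. Hence $\Psi$ also satisfies Eq. A.9. On $\Omega$,
$$|E_*\hat g-g_\gamma|\lesssim\Big|\int\Psi\varphi_X\Big|.$$

Let $\mathcal F$ denote the Fourier transform, with the sign convention of characteristic functions. The vector field $\Phi(y)=yf_{\rm out}(y)/|y|^2$ lies in $L^1\cap L^2$, and $\mathcal Ff_{\rm out}=-\mathrm i\operatorname{div}\mathcal F\Phi$. Integrating this part of $\varphi_X$ by parts gives
$$\Big\|\int\Psi\varphi_X\Big\|_2\lesssim n^{-1/2}\sigma^2T\int_{|t|\le T}\{|t||\mathcal Ff_{\rm in}(t)|+|\mathcal F\Phi(t)|\}\,dt.$$
The integrand is a fixed square integrable function, so its integral over the ball is $o(T^{p/2})$. Therefore $E_*\hat g-g_\gamma=o_p(v_n)$.

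*The leading term.* Since $\operatorname{cov}(U_1)=V/c_m$, Taylor expansion gives $\ell(t)=-Vt/c_m+O(\sigma^3|t|^2)$. By Eq. A.2, uniformly for $|t|\le T$,
$$\|\hat\ell(t)+Vt/c_m\|_2\lesssim\sigma^2T(\sigma T+n^{-1/2}T)=o(\sigma^2T).$$
The weight $-Vt/c_m$ in Eq. 9 produces $V\nabla K_\gamma(\tilde X_i)$. Apply the Plancherel bound of Eq. A.7 to the difference of the two weights, and combine the result with Eq. A.8 and the preceding steps. This gives
$$\hat\theta-\theta=-\frac V{n\hat f}\sum_{i=1}^n\{\nabla K_\gamma(\tilde X_i)-E\nabla K_\gamma(\tilde X)\}+o_p(v_n).$$
Since $E\nabla K_\gamma(\tilde X)=O(T)$, dominated convergence gives
$$\gamma^{p+2}\operatorname{cov}\{\nabla K_\gamma(\tilde X)\}\to f_X(0)\int\nabla K\,\nabla K^\top.$$
After normalization the summands are bounded by $C(n\gamma^p)^{-1/2}\to0$, so Lindeberg's theorem applies. Finally, $\hat f\to f_X(0)$ in probability, $V^{-1}=O(\sigma^{-2})$ and $\hat V-V=O_p(\sigma^2n^{-1/2})$. Slutsky's theorem gives the result. ∎
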